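# Delayed State and Input Reconstruction in Generic Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown input that enters a network far from the sensors can be recovered only after a delay. For generic linear networks, the graph decides whether recovery is possible, and the delay is at most the number $n$ of states. We answer the corresponding global questions for discrete-time networks whose scalar nodes are updated by independent, generic smooth maps. The initial state is unknown and $l$ state nodes are measured without noise. For every graph, target node and measurement window, we give necessary and sufficient path conditions for the target to be determined for almost every choice of the maps. We do so both along almost every trajectory and along every trajectory. In the first case, all inputs are reconstructible exactly when no $q\ge1$ inputs can be cut off from the sensors by $q$ state nodes, and a delay of $n-l+1$ suffices. In the second case, the largest delay that a reconstructible node can require is $2^{\Theta(n)}$, and deciding reconstructibility is PSPACE-complete.

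## 1. Introduction

Faults, leaks and unmodelled loads seldom act where the sensors are. Their effect has to travel through the system before it is measured, so current measurements are useful mainly for estimating past states and inputs. For a network, the problem is to recover the node variables of
$$
z_{i,k+1}=f_i\big((z_{j,k})_{j\in N(i)}\big),\qquad y_k=(z_{i,k})_{i\in S}, \tag{1.1}
$$
from the outputs $y_k$. Here $N(i)$ is the set of parents of node $i$, $S$ is the set of sensors, and the nodes without parents carry arbitrary unknown inputs.

For linear systems, early work on inversion [2], [3] showed that the delay need not exceed the system order. Delayed observers were developed in [4]. Chavan and Palanthandalam-Madapusi [1] gave a recursive delayed filter for states and inputs, related its convergence to invariant zeros, and illustrated on a compartmental chain how sensor placement dictates the delay. They left convergence for non-square systems open; see [5] for later stability results on related filters. For generic linear networks, invertibility and observability can be read from disjoint paths in the graph [6], [7].

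For nonlinear systems, path and rank conditions address local reconstruction [8], [9]. They do not exclude a distant trajectory with the same outputs. Global results begin with the theorem of Takens [10], its prevalent form [11] and its almost sure form [12]. The extensions [13], [14] compare trajectories driven by the same input. Dynamical noise is treated with multivariate outputs in [15], a single unknown function in continuous time in [16], and networks without inputs in [17]. To our knowledge, the graphs that permit global reconstruction under unknown inputs have not been characterized, and the delay they require has not been determined.

In this paper we solve both problems for generic smooth maps $f_i$ and noise-free measurements. We make three contributions.

First, we give exact graph conditions for every node, delay and memory (Theorem 2.2). The main difficulty is that two trajectories may repeat each other's values at different times, so that the same map is evaluated twice at the same point. A matching argument shows that such repetitions create no new obstruction.

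Second, for reconstruction along almost every trajectory, we reduce existence to a polynomial-time test on the network and find the sharp maximum delay $n-l+1$ (Theorem 3.1). For the inputs, the test is the linear invertibility condition with a strict inequality. In particular, it can hold only for non-square networks.

Third, for reconstruction along every trajectory, we show that the linear delay bound fails by an exponential margin and that existence is PSPACE-complete (Theorem 3.2). This happens even in networks where almost every input sequence is revealed after one step.

The next section introduces the model and derives the graph conditions.

## 2. Reconstruction with General Delay

Let $\mathcal G$ be a directed graph with a set $X$ of $n$ state nodes and a set $E$ of $p$ input nodes. Input nodes have no parents. Each state node $i$ has a nonempty parent set $N(i)$, which may contain $i$. The sensor set $S\subseteq X$ has $l$ elements. A *system* is a family $f=(f_i)_{i\in X}$ of smooth functions $f_i:\mathbb R^{N(i)}\to\mathbb R$, and its trajectories are the solutions of (1.1). We write $x_k$ and $e_k$ for the vectors of state and input variables.

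**Definition 2.1.** A property holds for *almost every system* if, for every system $f^0$ and all sufficiently large $d$, it holds for $f^0+\phi$ for Lebesgue almost every family $\phi$ of polynomials $\phi_i:\mathbb R^{N(i)}\to\mathbb R$ of degree at most $d$.

This is the notion of genericity used in [11].

The *window* $[-s,r]$ consists of the states at times $-s,\dots,r$ and the inputs at times $-s,\dots,r-1$. Fix a node $v$ and integers $r,s\ge0$, with $r\ge1$ if $v$ is an input. A trajectory *determines* $v$ if every trajectory on the window with the same outputs $y_{-s},\dots,y_r$ has the same value of $z_{v,0}$.

**Definition 2.2.** The node $v$ is reconstructible with delay $r$ and memory $s$

i) *along all trajectories* if, for almost every system, every trajectory on the window determines $v$;

ii) *along typical trajectories* if, for each $K\ge s$ and almost every system, the trajectory generated by Lebesgue almost every $(x_{-K},e_{-K},\dots,e_{r-1})$ determines $v$.

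The competing trajectory is arbitrary in both cases. When $r$ and $s$ are not mentioned, we mean that some finite values work.

### 2.1 Blind and Maskable Sets

As in linear structural analysis [18], we unroll the network in time. The *window graph* has a vertex $(i,k)$ for each variable in the window, and an arc $(j,k)\to(i,k+1)$ whenever $j\in N(i)$. Copies of sensors are also called sensors.

The following notions apply to window graphs and to $\mathcal G$ itself. A *source* is a vertex without parents. The *boundary* $\partial D$ of a vertex set $D$ consists of the vertices outside $D$ that have a parent in $D$. Paths are directed and may consist of a single vertex.

**Definition 2.3.** A set $D$ is *hidden* if it contains no sensor and each of its vertices is a source or has a parent in $D$. A *supply* for $D$ is a family of paths $(P_b)_{b\in\partial D}$, where $P_b$ runs from a source to a parent of $b$. A hidden set $D$ is

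i) *maskable* if it has a supply in which each vertex of $D$ lies on at most two paths and every other vertex on at most one;

ii) *blind* if it has a supply of vertex-disjoint paths contained in $D$.

We call $P_b$ followed by its arc into $b$ an *extended path*.

One should think of $D$ as the set where two trajectories differ. The difference must cancel at each boundary vertex, and each cancellation uses one degree of freedom brought from a source. A vertex of $D$ carries two adjustable numbers, and any other vertex carries one. If the first trajectory is prescribed, only the second can be adjusted, and only inside $D$.

To make this precise, let $D$ be hidden in a window graph. Give each vertex $u$ the unknowns $u^+$ and $u^-$, identified with each other when $u\notin D$. For each non-source vertex $u=(i,k)$, consider the *pair equations*
$$
u^\pm=f_i\big((w^\pm)_{w\to u}\big). \tag{2.1}
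$$
These count as two equations if $u$ has a parent in $D$. Otherwise they coincide and count as one.

An *assignment* gives each equation an unknown that occurs in it, with no unknown used twice. It is *one-sided* if it uses no $u^+$ with $u$ a source. By induction on time, a one-sided assignment gives every $+$ equation its left side, because the arguments are forbidden or already taken.

**Lemma 2.1.** A hidden set in a window graph is maskable if and only if its pair equations have an assignment. It is blind if and only if they have a one-sided assignment.

**Proof.** Suppose an assignment is given. The two equations of a vertex $b\in\partial D$ have the same left side, so at least one of them is assigned an argument. Choose such an equation and call it the *starting equation* of $b$. Each non-source unknown is then the left side of exactly one non-starting equation, which we call its *continuation*.

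From the starting equation of $b$, move to its assigned unknown. If that unknown is not at a source, move to its continuation. The left side of the continuation is already taken, so it too is assigned an argument. Repeating this leads backwards to a source and defines $P_b$.

An unknown can be reached from only one equation, and a continuation only from its left side. Hence different paths use different unknowns, and $D$ is maskable. If the assignment is one-sided, the paths use only unknowns $u^-$ with $u\in D$, so $D$ is blind.

Conversely, let $D$ be maskable, and count the arcs of the extended paths with multiplicity. At most two leave any vertex, and two leave only at vertices of $D$. At most two enter any vertex, and two enter only at vertices of $D\cup\partial D$. We give these arcs signs so that

a) two arcs entering the same vertex, or leaving the same vertex, have opposite signs;

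b) the sign is unchanged through a vertex of $D$ that lies on only one path.

To do so, cut the extended paths at all vertices other than those in b). Regard each piece as an edge from an outgoing copy of its first vertex to an incoming copy of its last. The resulting bipartite multigraph has degrees at most two. It is therefore a union of paths and even cycles, along which we alternate the signs.

For an arc $u\to w$ of sign $\epsilon$, assign $u^\epsilon$ to the $\epsilon$ equation of $w$. Give every remaining equation its left side. By a), the arcs serve distinct equations and use distinct unknowns. At each boundary vertex, at least one of the two equations is served by an arc, so no left side is used twice. Finally, if an arc uses $u^\epsilon$, then every equation with left side $u^\epsilon$ is served by an arc. For $u\in D$ this follows from a) and b). For $u\in\partial D$ two arcs enter $u$, and for any other non-source $u$ one does. We thus have an assignment.

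If $D$ is blind, we may give all arcs the sign $-$, and the assignment is one-sided. $\square$

### 2.2 Necessary Conditions for Reconstruction

We first show that every maskable set is realized by an open set of systems.

**Theorem 2.1.** Let $D$ be maskable in a window graph. There are a system $f^\circ$ and compact sets $Q_i$ such that every system with $|f_i-f_i^\circ|\le1$ on each $Q_i$ has two trajectories on the window that differ exactly on $D$. If $D$ is blind, the initial state and inputs of the first trajectory can be prescribed anywhere in a fixed cube of side $2$.

**Proof.** Take the assignment of Lemma 2.1. Give an unknown $\xi$ at time $k$ the nominal value $\bar\xi=9k\pm3$ if $\xi=u^\pm$ with $u\in D$, and $\bar\xi=9k$ otherwise. Write $\delta\xi=\xi-\bar\xi$.

Distinct equations of the same node have nominal argument vectors at distance at least $3$ in the maximum norm. The closed cubes of radius $1$ about these vectors are therefore disjoint. Let $Q_i$ be their union. On the cube of an equation $\eta=f_i((\xi_j)_{j\in N(i)})$, define
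$$
f_i^\circ=
\begin{cases}
\bar\eta, &\text{if the equation is assigned }\eta,\\
\bar\eta+2\,\delta\xi_j, &\text{if it is assigned }\xi_j,
\end{cases} \tag{2.2}
$$
and extend $f_i^\circ$ smoothly. With $\phi=f-f^\circ$, the equation becomes, respectively,
$$
\delta\eta=\phi_i(\xi)\qquad\text{or}\qquad
\delta\xi_j=\tfrac12\big(\delta\eta-\phi_i(\xi)\big). \tag{2.3}
$$

Fix the deviations of the unassigned unknowns arbitrarily in $[-1,1]$. The right sides of (2.3) then define a continuous map of the cube of assigned deviations into itself. By Brouwer's theorem it has a fixed point, which solves (2.1). On $D$ the two trajectories differ by at least $4$.

If $D$ is blind, all source values of the $+$ trajectory are unassigned, and so can be prescribed. $\square$

### 2.3 Sufficient Conditions for Reconstruction

A *value* is a pair $(j,t)$ of a node and a real number. An *evaluation* is a pair $(i,a)$ with $i\in X$ and $a\in\mathbb R^{N(i)}$. It *involves* the values $(j,a_j)$ in its argument positions and the value $(i,f_i(a))$ in its result position.

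The next lemma is a transversality count in the manner of [11]. Inequalities of this form also occur in the model theory of generic functions [19].

**Lemma 2.2.** Fix an integer $M$ and a finite set $C$ of values. For almost every system, any $q\le M$ distinct evaluations involve at least $q$ values outside $C$. Every degree $d\ge M$ is sufficient in Definition 2.1.

**Proof.** Suppose that $q$ evaluations involve only $m<q$ values outside $C$. Record their nodes, and record which of the $m$ values or which element of $C$ occupies each position. There are finitely many such records.

Fix one, and let $U\subseteq\mathbb R^m$ be the open set on which its $q$ evaluations are distinct. Let $\theta$ be the coefficient vector of the perturbation. The record imposes $q$ equations $F(t,\theta)=0$ with $t\in U$.

Polynomials of degree at most $d$ take arbitrary values at $q$ distinct points, so $\partial F/\partial\theta$ is onto. The zero set of $F$ is thus a manifold of dimension $m+\dim\theta-q<\dim\theta$. Its projection onto the coefficient space has measure zero. $\square$

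**Theorem 2.2.** The node $v$ is reconstructible with delay $r$ and memory $s$

i) along all trajectories if and only if $(v,0)$ lies in no maskable set of the window graph;

ii) along typical trajectories if and only if $(v,0)$ lies in no blind set of the window graph.

**Proof.** Necessity follows from Theorem 2.1, since small polynomial perturbations of $f^\circ$ form a set of positive measure.

For sufficiency in i), let $f$ satisfy Lemma 2.2 with $C=\emptyset$ and $M=2n(r+s)$. Take two trajectories with the same outputs. The set $D$ where they differ is hidden. We show that it is maskable.

Consider all the distinct evaluations made by the two trajectories. By Hall's theorem, each can be matched to a value that it involves, with no value used twice. For each evaluation, fix one position occupied by its matched value. Every pair equation makes one of these evaluations. Assign to it the unknown in the fixed position.

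Suppose that two equations receive the same unknown. Their evaluations are then matched to the same value, and hence are equal. The equations therefore belong to the same node and use the same position. Since the unknown in that position is the same, they also belong to the same time. They are thus the $+$ and $-$ equations of one vertex. Their arguments are equal, so this vertex has no parent in $D$ and the two equations coincide.

We have constructed an assignment, so $D$ is maskable by Lemma 2.1. Hence $(v,0)\notin D$.

For ii), fix $(x_{-K},e_{-K},\dots,e_{r-1})$ and let $C$ be the set of its values. Apply Lemma 2.2 with $M=2n(r+K)$. Let the $+$ trajectory be generated by these data, and let the $-$ trajectory be any competitor on the window. Add the $+$ equations of times $-K+1,\dots,-s$ to (2.1), and repeat the argument, matching only to values outside $C$.

The resulting assignment uses no $+$ unknown belonging to an input or to time $-K$. By induction on time, every $+$ equation is assigned its left side. The equations of the window therefore use no $+$ unknown at time $-s$. Their assignment is one-sided, so $D$ is blind and $(v,0)\notin D$.

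Thus, for each choice of the data, the perturbations that admit a competitor differing at $(v,0)$ form a null set, and the degree needed does not depend on the data. The set of all such pairs of data and perturbations is $\sigma$-compact, being the projection of a locally closed subset of a Euclidean space. As in [12], Fubini's theorem completes the proof. $\square$

### 2.4 The Filter

Suppose that the state and output equations in (1.1) are perturbed by additive noise of magnitude at most $\nu$, and that all node variables lie in a known compact interval $I$. At time $k$, choose an array $\hat z$ on the window $[k-r-s,k]$, with entries in $I$, that minimizes the largest residual in (1.1). Use $\hat z_{v,k-r}$ as the estimate. This filter stores $r+s+1$ output vectors and needs no initial estimate.

**Proposition 2.1.** If $\nu=0$, the estimate is exact whenever the actual trajectory determines $v$ on this window. If every trajectory of $f$ determines $v$, the error tends to zero with $\nu$, uniformly in time, initial state and input.

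**Proof.** The actual array has residual at most $\nu$, and therefore so does $\hat z$. This gives the first statement. If the second failed, compactness would give, as $\nu\to0$, two exact trajectories with the same outputs and different values at the target. $\square$

## 3. Existence and Maximum Delay

Theorem 2.2 decides each window separately. We now ask whether any window works, and how long it must be.

### 3.1 Typical Trajectories

In $\mathcal G$ or in a window graph, define for each sensor-free set $D$
$$
g(D)=|\partial D|-|\{\text{sources in }D\}|. \tag{3.1}
$$
Since $|\partial D|=|D\cup\{\text{children of }D\}|-|D|$, the function $g$ is submodular:
$$
g(A\cup B)+g(A\cap B)\le g(A)+g(B).
$$
Hence the union of its minimizers is a minimizer, which we call the *largest minimizer*.

**Lemma 3.1.** Every blind set is contained in the largest minimizer $D^*$. The largest hidden subset of $D^*$ is blind.

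**Proof.** Let $D$ be blind and let $A\subseteq D$. The extended paths of $D$ are disjoint. Each either starts at a source in $D\setminus A$ or meets $\partial A$. Hence $g(D)\le g(A)$. Taking $A=D\cap D^*$ gives $g(D\cup D^*)\le g(D^*)$, so $D\subseteq D^*$.

Let $R$ be the union of the hidden subsets of $D^*$. It is hidden, contains all sources of $D^*$, and satisfies $\partial R\subseteq\partial D^*$. It is therefore a minimizer.

Suppose that $R$ is not blind. By Menger's theorem, some set $Z$ with $|Z|<|\partial R|$ meets every path that runs within $R$ from a source and then enters $\partial R$. Let $A$ be the set reachable from sources within $R\setminus Z$. Both $\partial A$ and the sources of $R\setminus A$ lie in $Z$, and these two sets are disjoint. Hence $g(A)<g(R)$, a contradiction. $\square$

**Theorem 3.1.** For a node $v$ of $\mathcal G$, exactly one of the following holds, and one can decide which in polynomial time.

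i) The node $v$ lies in no blind set of $\mathcal G$. It is reconstructible along typical trajectories with
$$
r=n-l+1,\qquad s=2(n-l).
$$

ii) The node $v$ lies in a blind set of $\mathcal G$. There is a nonempty open set of systems for which every trajectory on $k\ge0$, with initial state and inputs in certain fixed cubes, has a companion with the same outputs that differs from it at $v$ at every time. In particular, no delay and memory suffice.

**Proof.** Let $R^*$ be the largest minimizer in $\mathcal G$, and let $\mu=g(R^*)$. Submodular minimization finds $R^*$ in polynomial time [21]. Repeatedly deleting from it the state nodes with no remaining parent leaves its largest hidden subset. By Lemma 3.1, this is the union of the blind sets.

For ii), let $R$ be a blind set containing $v$, and take $D=R\times\{0,1,\dots\}$. For each arc $j\to i$ of the extended paths of $R$ and each $k$, assign $(j,k)^-$ to the $-$ equation of $(i,k+1)$. Give the other equations their left sides. As in Lemma 2.1, this is a one-sided assignment.

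The assignment does not depend on time, so (2.2) is consistent with the time-independent nominal values $\pm3$ and $0$. The proof of Theorem 2.1 now applies, with the Schauder–Tychonoff theorem on a countable product of intervals in place of Brouwer's theorem.

For i), put $T=n-l+1$. We proceed in three steps.

*Step 1.* Let $u\notin R^*$ be an unmeasured node. Add to $\mathcal G$ a new input $u'$ with the same children as $u$. We claim that there are $p+\mu+1$ disjoint paths from $E\cup\{u'\}$ to $S$.

Let $Z$ meet all such paths. Let $A$ be the set of original nodes reachable from $E\cup\{u'\}$ without meeting $Z$. Then $A$ is sensor-free, and $Z$ contains $E\setminus A$ and $\partial A$. If $u'\in Z$, then
$$
|Z|\ge1+p+g(A)\ge p+\mu+1.
$$
If $u'\notin Z$, then $Z$ also contains $\partial(A\cup\{u\})$. Since $A\cup\{u\}$ is not a minimizer,
$$
|Z|\ge p+g(A\cup\{u\})\ge p+\mu+1.
$$
Menger's theorem proves the claim. We stop each path at its first sensor.

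*Step 2.* We show that $(u,k)$ lies in no blind set of a window containing $[k-T+1,k+T]$.

Suppose that it does. The restriction of a blind set to a smaller window is blind, as one sees by truncating its supply. Restricting and translating, we find that each of $(u,0),\dots,(u,T-1)$ lies in a blind set of the window $[0,T]$. All of them therefore lie in the largest minimizer $D^*$ of that window. Comparison with the set of all copies of $R^*$ gives
$$
g(D^*)\le\mu T. \tag{3.2}
$$

Now take the time shifts of the paths of Step 1 that end at times $1,\dots,T$, and truncate them at time $0$. These are $(p+\mu+1)T$ disjoint paths ending at sensors. A path that starts at a copy of $u'$ moves next to a child of $D^*$, so it meets $\partial D^*$. Every other path either meets $\partial D^*$ or starts at an unmeasured source outside $D^*$. The window has $pT+T-1$ unmeasured sources. Hence
$$
(p+\mu+1)T\le g(D^*)+pT+T-1,
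$$
which contradicts (3.2).

*Step 3.* Suppose that $(v,0)$ lies in a blind set $D$ of the window $[-2T+2,T]$. Follow parents within $D$ backwards from $(v,0)$ for $T-1$ steps, stopping earlier if an input is reached. By Step 2, all the nodes visited lie in $R^*$.

There are only $T-1$ unmeasured state nodes, so we reach an input or repeat a node. The nodes visited up to that point form a hidden subset of $R^*$ containing $v$. By Lemma 3.1, $v$ lies in a blind set of $\mathcal G$. Theorem 2.2 now gives i). $\square$

The delay in i) cannot be lowered in general. Let one input feed one sensor directly, and a second sensor through a chain of $n-2$ unmeasured nodes. This network has no nonempty blind set. For $1\le r\le n-2$, however, the input at time $0$ and its descendants in the chain form a blind set of the window graph.

We say that a set $B\subseteq X$, which may contain sensors, *cuts off* a set $W\subseteq E$ if it meets every path from $W$ to $S$.

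**Corollary 3.1.** All inputs are reconstructible along typical trajectories if and only if
$$
|B|>|W|\quad\text{whenever }B\text{ cuts off a nonempty set }W\subseteq E. \tag{3.3}
$$
All inputs and states are so reconstructible if and only if, in addition, every cycle of $\mathcal G$ has a path to a sensor.

**Proof.** An input lies in a blind set exactly when it lies in $R^*$. The set $R^*$ contains no input exactly when $g(R)>0$ for every sensor-free $R$ that meets $E$. This is (3.3): in one direction take $W=R\cap E$ and $B=\partial R$, and in the other let $R$ be the set reachable from $W$ without meeting $B$.

Under (3.3), $R^*$ consists of the state nodes with no path to a sensor. It has a nonempty hidden subset exactly when it contains a cycle. $\square$

### 3.2 All Trajectories

We next show that a maskable set can be forced to carry out a computation.

A *rule system* on $m$ bits is a list of forbidden patterns for pairs $(a,a')\in\{0,1\}^m\times\{0,1\}^m$. Each pattern fixes at most three bits, at least one of which belongs to $a$. A *run of length* $L$ is a sequence $a^0,\dots,a^L$ in which no consecutive pair matches a pattern.

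Call an input *guarded* if it has three additional sensor children with no other parent. No copy of a guarded input lies in a maskable set, because three supply paths would have to start there. Each copy therefore lies on at most one supply path.

From a rule system, we build a network with three parts.

1. There is an input $e$, an unmeasured node $c$, and sensors $q_0,q_1,q_2$. The nodes $c$ and $q_0$ have parents $c$ and $e$. The only parent of $q_1$ and $q_2$ is $e$.
2. Each bit $j$ has a guarded input $u_j$. For $\beta\in\{0,1\}$, it has an unmeasured node $B_j^\beta$ with parents $c$ and $u_j$, and an unmeasured node $A_j^\beta$ with the single parent $B_j^\beta$.
3. Each pattern with $t$ conditions has $t-1$ guarded inputs and one sensor per condition. The parents of that sensor are these $t-1$ inputs, together with $A_j^\beta$ for a condition $a_j=\beta$, or $B_j^\beta$ for a condition $a'_j=\beta$.

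Every node has at most three parents. The size of the network is linear in the number of bits and patterns.

**Lemma 3.2.** In this network, let $r\ge3$.

i) If there is a run of length $r-3$, then $(e,0)$ lies in a maskable set of $[-s,r]$ for every $s\ge0$.

ii) If $s\ge1$ and $(e,0)$ lies in a maskable set of $[-s,r]$, then there is a run of length $r-3$ or of length $s-1$.

**Proof.** For i), append an arbitrary $a^{r-2}$ to the run. Let $D$ consist of the following vertices, as far as they lie in the window:

- the vertex $(e,0)$, and $(c,k)$ for $k\ge1$;
- the vertices $(B_j^\beta,k)$ and $(A_j^\beta,k+1)$ for $k\ge2$ and $\beta=a_j^{k-2}$.

This set is hidden. Supply $(q_1,1)$ and $(q_2,1)$ from $(e,0)$, and supply $(q_0,1)$ by the path $(c,-s),\dots,(c,0)$. For $k\ge2$, supply $(q_0,k)$ from $(e,k-1)$. Supply whichever of $(B_j^0,k)$ and $(B_j^1,k)$ is outside $D$ from $(u_j,k-1)$.

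The remaining boundary vertices are pattern sensors. At time $2$ no $A$ vertex lies in $D$. At times $3\le k\le r-1$, the $A$ and $B$ vertices in $D$ encode the allowed pair $(a^{k-3},a^{k-2})$. Hence at most $t-1$ sensors of any pattern lie in $\partial D$ at one time, and its $t-1$ inputs supply them. Thus $D$ is maskable.

For ii), fix a maskable set $D$ containing $(e,0)$, together with its supply. Say that $c$ is *sealed* at time $k$ if $(c,k)\in D$ and no extended path goes from $(c,k)$ to a $B$ vertex. We claim:
$$
\text{if $c$ is sealed at times $k_0,\dots,k_0+L\le r-2$, there is a run of length $L$.} \tag{3.4}
$$

At such a time $k$, an extended path can enter $(B_j^0,k+1)$ or $(B_j^1,k+1)$ only from $(u_j,k)$, and at most one path does so. Choose $\beta$ such that $(B_j^\beta,k+1)$ lies on no extended path. Then $(A_j^\beta,k+2)$ lies on none either. A child of $D$ that lies on no extended path must belong to $D$, so both vertices are in $D$. Put $a_j^{k-k_0}=\beta$.

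If the words obtained at times $k$ and $k+1$ matched a pattern, all $t$ of its sensors would lie in $\partial D$ at time $k+3$. Their $A$ and $B$ parents lie on no path, so only $t-1$ guarded inputs could supply them. This proves (3.4).

Let $\tau_k$ be the number of supply paths containing $(c,k)$. Let $\eta_k$ count the arcs of extended paths that leave $(c,k)$ or $(e,k)$ and do not end at a copy of $q_0,q_1,q_2$. Then $\tau_{k+1}\le\eta_k$. Counting the paths needed by these three sensors gives
$$
\eta_k\le\tau_k-1\ \text{ if }(e,k)\in D,\qquad
\eta_k\le\tau_k\ \text{ if }(c,k)\in D. \tag{3.5}
$$

Suppose that $\tau_0\le1$. Then $\eta_0=0$, so $(c,1)\in D$ and $\tau_1=0$. By (3.5) and induction, $(c,k)\in D$ and $\eta_k=0$ for $1\le k\le r-1$. Now (3.4) gives a run of length $r-3$.

Suppose instead that $\tau_0=2$. Whenever $\tau_{k+1}=2$ and $k\ge-s$, the vertex $(c,k+1)$ lies in $D$ and has a parent in $D$. Since $\eta_k\ge2$, (3.5) forces $(e,k)\notin D$, $(c,k)\in D$ and $\tau_k=\eta_k=2$. Both counted arcs enter $(c,k+1)$, so $c$ is sealed at time $k$. By backward induction, $c$ is sealed at times $-s,\dots,-1$, and (3.4) gives a run of length $s-1$. $\square$

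**Theorem 3.2.** For reconstruction along all trajectories, the following hold.

i) Every reconstructible node is reconstructible with $r=s=5^n+1$.

ii) For each $m\ge1$, there is a network with $O(m)$ nodes, each with at most three parents, in which all inputs are reconstructible and the least delay of one input is exactly $2^m+3$. Along typical trajectories, all its inputs are reconstructible with delay $1$.

iii) Deciding whether a given node is reconstructible is PSPACE-complete, even when every node has at most three parents.

**Proof.** For i), describe a maskable set and its supply one time step at a time. The *configuration* at time $k$ records, for each state node, whether it lies in $D$ and how many supply paths contain it. There are at most $5^n$ configurations.

A step between two configurations specifies the inputs in $D$ and a nonnegative integer flow on the arcs, subject to these conditions:

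- no sensor lies in $D$, and each later state vertex in $D$ has a parent in $D$;
- the flow out of a state vertex equals its path count;
- the flow out of an input is at most $2$ if it lies in $D$, and at most $1$ otherwise;
- the flow into a vertex equals its path count, plus $1$ if it lies in $\partial D$.

A maskable set gives a walk of such steps. Conversely, a walk gives a maskable set: decompose its flow into paths and discard those that are unfinished at the last time.

If $r=s=5^n+1$, a configuration repeats among times $-s,\dots,0$, and another among times $1,\dots,r$. Repeating these two loops extends the walk indefinitely in both directions and preserves the step from time $0$ to time $1$. Thus, if $(v,0)$ lies in a maskable set for this window, it does so for every window. Theorem 2.2 gives i).

For ii), use bits $\alpha_1,\dots,\alpha_m$ and $\gamma_1,\dots,\gamma_{m+1}$, and forbid every violation of
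$$
\gamma_1=1,\qquad \gamma_{j+1}=\alpha_j\gamma_j,\qquad \gamma_{m+1}=0,\qquad
\alpha'_j=\alpha_j+\gamma_j \pmod 2 .
$$
These $O(m)$ patterns describe a binary counter that may not overflow, so the longest run has length $2^m-1$. By Lemma 3.2 and Theorem 2.2, $e$ is reconstructible with $r=2^m+3$ and $s=2^m+1$. It is not reconstructible with a smaller delay, whatever the memory.

The guarded inputs lie in no maskable set, and so have delay $1$. Moreover, $(e,0)$ lies in no blind set, since $q_1$ and $q_2$ would need two disjoint paths from it. This proves ii).

For iii), the walk in i) can be guessed step by step in polynomial space. Savitch's theorem and closure under complement [22] place the problem in PSPACE.

For hardness, take a deterministic polynomial-space machine that always halts, together with its input. Attach a step counter with polynomially many bits, large enough not to overflow during this computation. Define a partial successor map as follows. An accepting configuration returns to the initial one and resets the counter. A rejecting configuration, or an overflow, has no successor. Every other configuration advances one step and increments the counter. An infinite orbit must reset infinitely often, so one exists exactly when the machine accepts.

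A polynomial-size circuit with two-input gates computes the successor and a flag saying whether it is defined. Add one bit for each gate. Forbid incorrect gate values in $a$, a false flag in $a$, and disagreement between an output gate in $a$ and the corresponding bit of $a'$. This rule system has arbitrarily long runs exactly when the machine accepts. By Lemma 3.2 and Theorem 2.2, $e$ is reconstructible exactly when the machine rejects. $\square$

The maskable set in Lemma 3.2 i) contains no state at time $0$ and no earlier vertex. The exponential delay is therefore needed even if the current state and the whole past within the window are known.

## 4. Results for Compartmental Networks

Consider compartments joined by an undirected graph. Each content is updated by a smooth function of itself and its neighbours, and $p\ge1$ *driven* compartments also receive an additive unknown input. The sensors are placed on undriven compartments.

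The content of a driven compartment can follow any sequence, so we treat it as an input node. Once all contents are known, the additive inputs follow by subtraction. The change of variables from additive inputs to driven contents is triangular with unit Jacobian, so it preserves the meaning of "typical."

**Corollary 4.1.** If the graph is $(p+1)$-vertex-connected, any $p+1$ such sensors make all contents and inputs reconstructible along typical trajectories. With at most $p$ such sensors, some driven content is not so reconstructible, whatever the graph.

**Proof.** Let $R$ be nonempty and sensor-free. Its neighbours outside $R$ either separate the graph or include all the sensors, so there are at least $p+1$ of them. At most $p-|R\cap E|$ of them are driven. Hence $g(R)\ge1$, so $R^*=\emptyset$ and Theorem 3.1 applies. If $l\le p$, then (3.3) fails with $B=S$ and $W=E$. $\square$

For example, any two sensors suffice on a ring with one driven compartment.

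In the six-compartment chain of [1], compartments 1 and 6 are driven and compartments 2 and 5 are measured. The linear chain can be reconstructed. The set $\{1\}$ is nevertheless blind, because its boundary is the single node 2. If $f_2$ is not monotone in the content of compartment 1, two different contents can have the same effect, and there is no second path to tell them apart.

## 5. Relationship with Linear Networks

By [6] and Menger's theorem, a generic linear network is left invertible exactly when $|B|\ge|W|$ for every set $B$ that cuts off a set $W$ of inputs. Condition (3.3) asks for one more node in each cut. A cut with $|B|=|W|$ can give local uniqueness, and the additional node excludes distant solutions. Redundancy plays a similar role in global rigidity [20].

The delay in Theorem 3.1 is comparable with the linear bounds in [1]–[3]. For an input, our delay is $r+1$ in the notation of [1].

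Theorem 3.2 has no linear counterpart. In a linear system, the difference of two trajectories does not depend on the signals they share. In a nonlinear system, shared signals change the effective gains and can cancel a difference. The supply paths that leave $D$ describe this effect.

## 6. Remarks

A generic nonlinear measurement of several nodes is included in (1.1) by adding a sensor node with those parents, at the cost of one time step. A vector-valued node is included as a group of scalar nodes.

The maps $f_i$ are perturbed independently. Classes with exact conservation laws or identical nodes therefore need a separate analysis.

When our conditions fail, reconstruction fails on an open set of systems. Particular systems on the same graph, such as monotone ones, may still be reconstructible.

Finally, Proposition 2.1 gives no rate in $\nu$, and the examples in Theorem 3.2 use a number of inputs proportional to $n$.

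## 7. Conclusions

We characterized global delayed reconstruction of states and unknown inputs for discrete-time networks with independent, generic smooth node maps. The main results are:

1. Necessary and sufficient path conditions for every node, delay and memory.
2. Along typical trajectories, a polynomial-time existence test and the sharp maximum delay $n-l+1$.
3. Along all trajectories, a maximum delay of $2^{\Theta(n)}$ and PSPACE-completeness of existence.

The rate at which the error vanishes with the noise, and the maximum delay along all trajectories for a fixed number of inputs, remain to be determined.
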